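# A Short Convergence Proof for Distributed Adversarial Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed adversarial training (DAT) combines an inexact attack oracle, quantized gradients and the layerwise optimizer LAMB. Zhang et al. (2022) state that its average squared gradient norm is $O(1/\sqrt T+\sigma/\sqrt{MB}+\min\{d/4^b,\sqrt d/2^b\}+\varepsilon)$. Their argument estimates the probability that each coordinate of the update has the wrong sign, and it treats LAMB without momentum. We derive the rate from one deterministic inequality, valid for any bounded sequence of gradient estimates. The proof needs no sign analysis and covers all momentum parameters. It also gives the explicit bound that accompanies the rate. Two one-dimensional examples show that the printed constants of that bound must be changed when the momentum or the regularization weight is large.

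## 1 Introduction

Adversarial training protects a neural network against small input perturbations by minimizing a worst-case loss (Madry et al., 2018). Each gradient then requires an inner maximization, so it is natural to spread the work over many machines. Zhang et al. (2022) proposed DAT for this purpose. Their main result, Theorem 1, is a convergence rate in the nonconvex setting. Their Theorem 2 is a version with explicit constants.

**Motivation and challenges.** The published proof combines a stochastic descent lemma, a split of the coordinates by sign, and a tail bound for each sign error. Besides its length, it leaves two points open. *First*, it sets the momentum parameter $\beta_1$ to zero, although the algorithm has $\beta_1>0$. *Second*, its final inequality contains the square root of the quantization variance $\omega=\min\{d/4^b,\sqrt d/2^b\}$, whereas the stated rate is linear in $\omega$.

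**Contributions.**

***(i)*** We replace the stochastic descent argument by a deterministic inequality (Lemma 3). Sampling, quantization and the oracle are then handled by the triangle inequality.

***(ii)*** We prove the stated rate for all $\beta_1,\beta_2\in[0,1)$, including the linear dependence on $\omega$ (Theorem 1).

***(iii)*** We obtain an explicit bound for all parameters (Theorem 2). It implies the printed bound when $\beta_1\le\min\{1/3,\beta_2\}$ and the regularization weight satisfies $\lambda\le2$. Appendix C shows that the printed bound is false if either parameter is unrestricted.

## 2 Related Work

**Analyses of LAMB.** You et al. (2020) introduced LAMB and analyzed it for $\beta_1=0$. Their sign argument goes back to the analysis of signSGD by Bernstein et al. (2018), and Zhang et al. (2022) extended it to DAT. Both LAMB analyses bound the numerator and denominator of the normalized direction separately, as we do in Lemma 2. The comparison of first and second moments in that lemma is standard for Adam (see Défossez et al., 2022). Karimi et al. (2021) treat momentum in a federated variant whose preconditioner is fixed during each round.

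**Normalized methods.** Cutkosky and Mehta (2020) analyze normalized descent pathwise, in terms of the distance between the momentum and the gradient. We borrow this idea and their treatment of the momentum lag. Riabinin et al. (2025) study layerwise normalized steps without an Adam preconditioner.

The closest short argument we know is due to Fang et al. (2026). They allow a random preconditioner on a single block and pay the square root of its condition number. For LAMB with stabilizer $\zeta$ and gradient bound $G$, the condition number can be as large as $1+G/\zeta$. That route therefore does not give the explicit DAT bound, which is independent of $\zeta$.

**Inexact and quantized gradients.** Lemma 1 is the usual strong concavity estimate (Wang et al., 2019; Zhang et al., 2022), and we reprove it. Exploiting that a quantizer's variance is proportional to the squared norm of its input is standard for quantized SGD (Alistarh et al., 2017; Horváth et al., 2019). The variance bound (4) below is the only result we use without proof.

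## 3 Problem Formulation

There are $M$ workers, and worker $k$ samples from a distribution $\mathcal D^{(k)}$. Labels are included in the sample $x$. Let $\mathcal S$ be the $\ell_\infty$ ball of permitted perturbations. Given a loss $\ell$, a robustness regularizer $\phi$ and a weight $\lambda\ge0$, DAT minimizes

$$
\Psi(\theta)=\frac1M\sum_{k=1}^M\mathbb E_{x\sim\mathcal D^{(k)}}\big[\lambda\ell(\theta;x)+\Phi(\theta;x)\big],
\qquad
\Phi(\theta;x)=\max_{\delta\in\mathcal S}\phi(\theta,\delta;x).
\tag{1}
$$

The parameter $\theta\in\mathbb R^d$ has $h$ layers, of sizes $d_1,\dots,d_h$. For a vector $y$, we write $y_i$ for its $i$th layer and $[y]_j$ for its $j$th coordinate. The norm $\|\cdot\|$ is Euclidean, and $\|y\|_*=\sum_i\|y_i\|$. Thus

$$\|y\|\le\|y\|_*\le\min\{\|y\|_1,\sqrt h\,\|y\|\}.$$

## 4 Methodologies

**Algorithmic framework.** We consider the algorithm analyzed by Zhang et al. (2022), which uses one-sided quantization. Iteration $t$ has three parts.

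1. Worker $k$ draws a batch of at least $B$ samples. For each sample $x$, an oracle returns a perturbation $\delta\in\mathcal S$. The worker computes the batch average $g_t^{(k)}$ of $\lambda\nabla\ell(\theta_t;x)+\nabla_\theta\phi(\theta_t,\delta;x)$.
2. The server forms $\hat g_t=\frac1M\sum_kQ(g_t^{(k)})$.
3. The parameters are updated by LAMB.

Samples are drawn independently, and each call to $Q$ uses fresh randomness.

**Layerwise adaptive learning rate.** Fix $\beta_1,\beta_2\in[0,1)$ and $\zeta>0$. For $1\le s\le t$, let $w_{ts}(\beta)=\beta^{t-s}/(1+\beta+\dots+\beta^{t-1})$. With operations taken coordinatewise, the bias-corrected moments and the search direction are

$$
m_t=\sum_{s\le t}w_{ts}(\beta_1)\,\hat g_s,\qquad
v_t=\sum_{s\le t}w_{ts}(\beta_2)\,\hat g_s^{\,2},\qquad
u_t=\frac{m_t}{\sqrt{v_t}+\zeta}.
\tag{2}
$$

Each layer moves by

$$
\theta_{t+1,i}=\theta_{t,i}-\eta\,\tau_{t,i}\,p_{t,i},\qquad p_{t,i}=u_{t,i}/\|u_{t,i}\|,
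\tag{3}
$$

where $p_{t,i}=0$ if $u_{t,i}=0$. The factor $\tau_{t,i}$ is $\|\theta_{t,i}\|$ clipped to $[c_l,c_u]$, with $c_l>0$, and we put $\kappa=c_u/c_l$.

We use only that $c_l\le\tau_{t,i}\le c_u$. Learning rates $\eta_t$ within constant factors of $\eta$ are therefore covered by adjusting $c_l$ and $c_u$.

**Gradient quantization.** The $b$-bit quantizer rounds each ratio $|[g]_j|/\|g\|$ at random, without bias, to a neighboring multiple of $2^{-b}$. It then restores the sign and the factor $\|g\|$. Hence $\|Q(g)\|_\infty\le\|g\|$. By Alistarh et al. (2017, Lemma 3.1), every $g\in\mathbb R^d$ satisfies

$$
\mathbb E\,Q(g)=g,\qquad \mathbb E\|Q(g)-g\|^2\le\omega\|g\|^2,\qquad \omega=\min\Big\{\frac d{4^b},\frac{\sqrt d}{2^b}\Big\}.
\tag{4}
$$

## 5 Convergence Analysis of DAT

**Assumptions.** We adopt the assumptions formalized in the supplement of Zhang et al. (2022).

**(A1)** The function $\Psi$ is bounded below, and $\|g_t^{(k)}\|\le G$. For all $\theta,\theta'$ and each layer $i$, we have $\|\nabla_i\Psi(\theta)-\nabla_i\Psi(\theta')\|\le L_i\|\theta_i-\theta_i'\|$.

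**(A2)** The differentiable function $\phi$ is $\mu$-strongly concave in $\delta\in\mathcal S$, and $\nabla_\theta\phi$ is $L_\phi$-Lipschitz in $\delta$.

**(A3)** At every worker, $\nabla\ell(\theta;x)$ and $\nabla\Phi(\theta;x)$ are unbiased for the gradients of the corresponding global averages in (1). Each has variance at most $\sigma^2$.

From the smoothness condition we need only the weaker consequence

$$
\|\nabla\Psi(\theta)-\nabla\Psi(\theta')\|_*\le\|L\|_1\max_i\|\theta_i-\theta'_i\|,\qquad \|L\|_1=\textstyle\sum_iL_i .
\tag{5}
$$

Every function with a Lipschitz gradient satisfies (5) with some constant.

**Technical challenges.** The direction $p_t$ depends nonlinearly on the noise, so its inner product with $\nabla\Psi(\theta_t)$ is hard to average. Its inner product with $m_t$, however, has a deterministic lower bound. We therefore measure descent by $\|m_t\|^2$ and pass to $\|\nabla\Psi(\theta_t)\|^2$ through an algebraic identity. The cost is linear in $m_t-\nabla\Psi(\theta_t)$, so the error sources simply add.

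**Convergence rate.** Write

$$X_T=\frac1T\sum_{t=1}^T\mathbb E\|\nabla\Psi(\theta_t)\|^2 .$$

**Theorem 1.** *Assume A1–A3, and suppose that every oracle output satisfies $\|\nabla_\delta\phi(\theta_t,\delta;x)\|\le\varepsilon$. For any $\beta_1,\beta_2\in[0,1)$, any $\lambda\ge0$ and $\eta=\Theta(1/\sqrt T)$,*

$$
X_T=O\left(\frac1{\sqrt T}+\frac{\sigma}{\sqrt{MB}}+\frac1M\min\Big\{\frac d{4^b},\frac{\sqrt d}{2^b}\Big\}+\varepsilon\right).
$$

*The implied constant is independent of $T,M,B,\sigma,b$ and $\varepsilon$.*

**Proof.** See Appendix B.4. $\square$

This is Theorem 1 of Zhang et al. (2022), with the quantization term improved by a factor $1/M$. As in their result, the implied constant depends on the remaining problem and optimizer parameters, including $d$. Inequality (13) displays that dependence.

## 6 Conclusions

The convergence of DAT follows from a deterministic property of LAMB and elementary bounds on the gradient error. The argument covers momentum and is linear in the quantization variance. For that last point we use that all workers estimate the same gradient, as A3 requires. We leave open whether the linear dependence persists for heterogeneous workers.

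---

# Supplementary Materials

## A Theoretical Results

### A.1 Oracle of maximization

Zhang et al. (2022) use two accuracy criteria for an output $\delta\in\mathcal S$. The first appears in their Theorem 1. The second is the one used in the proof of their Theorem 2.

$$
\text{(O1)}\ \ \|\nabla_\delta\phi(\theta,\delta;x)\|\le\varepsilon,
\qquad
\text{(O2)}\ \ \max_{\delta'\in\mathcal S}\langle\nabla_\delta\phi(\theta,\delta;x),\delta'-\delta\rangle\le\mu\varepsilon/L_\phi^2 .
$$

**Lemma 1.** *Under A2 and A3, the oracle error $\nabla_\theta\phi(\theta,\delta;x)-\nabla\Phi(\theta;x)$ has norm at most $\rho$. One may take $\rho=L_\phi\min\{\varepsilon/\mu,\operatorname{diam}\mathcal S\}$ under (O1), and $\rho=\sqrt\varepsilon$ under (O2).*

### A.2 Formal statement of the explicit bound

The explicit bound uses three coordinatewise constants, as in Zhang et al. (2022). In coordinate $j$:

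- $\sigma_j^2$ bounds both variances in A3;
- $\varepsilon_j$ bounds the mean square of the oracle error;
- $\nu_j^2$ bounds the mean square of each worker's quantization error (their assumption A4).

Set

$$
[\chi]_j=\sqrt{\frac{(1+\lambda)\sigma_j^2}{MB}+\varepsilon_j+\nu_j^2},\qquad \Delta=\Psi(\theta_1)-\inf\Psi .
$$

For a random $\theta_1$, replace $\Delta$ by its mean in the theorems. Let $r=\sqrt{1-\beta_2}$ if $\beta_1\le\beta_2$, and let $r=0$ otherwise. With $d_{\max}=\max_id_i$, define

$$
\gamma=\frac{rG+\zeta}{(G+\zeta)\,G\sqrt{d_{\max}}},
\qquad
R=\frac{\Delta}{\eta c_lT}+\eta c_u\kappa\|L\|_1\Big(\frac12+\frac{3\beta_1}{1-\beta_1}\Big).
$$

Since $0\le r\le1$, we have $r/(G\sqrt{d_{\max}})\le\gamma\le1/G$ for every $\zeta>0$.

**Theorem 2.** *Under A1–A3 and (O2), for all $\eta>0$, $\lambda\ge0$ and $\beta_1,\beta_2\in[0,1)$,*

$$
X_T\le\varepsilon+\frac{R+3\kappa\sqrt{3+\lambda}\,\|\chi\|_1}{\gamma}.
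\tag{6}
$$

*Remark.* The bound printed by Zhang et al. (2022) assumes $d_i=d/h$. With $C=\frac14\sqrt{h(1-\beta_2)/(G^2d)}$, it reads

$$
X_T\le\frac{\Delta}{\eta c_lCT}+2\Big(\varepsilon+\frac{(1+\lambda)\sigma^2}{MB}\Big)+4\sum_j\nu_j^2+\frac{\sqrt3\,\kappa}{C}\|\chi\|_1+\frac{\eta c_u\kappa\|L\|_1}{2C}.
\tag{7}
$$

If $\beta_1\le\beta_2$, then $\gamma\ge4C$. If also $\beta_1\le1/3$ and $\lambda\le2$, then $\frac14\big(\frac12+\frac{3\beta_1}{1-\beta_1}\big)\le\frac12$ and $\frac34\sqrt{3+\lambda}\le\sqrt3$. In this range, (6) implies (7) term by term. We do not claim that the thresholds are sharp, but Appendix C shows that neither restriction can simply be dropped.

## B Proof Details

### B.1 Preliminaries

The weights in (2) sum to one over $s$ and satisfy

$$
(1-\beta)\beta^{t-s}\le w_{ts}(\beta)\le\beta^{t-s},
\qquad
\sum_{s\le t}w_{ts}(\beta)\,(t-s)\le\frac{\beta}{1-\beta}.
\tag{8}
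$$

The last sum is the mean of a geometric variable conditioned to be less than $t$, so it is at most the unconditioned mean.

Put $\pi_s=\frac1T\sum_{t=s}^Tw_{ts}(\beta_1)$. Then $\sum_s\pi_s=1$ and $\pi_s\le\frac1{(1-\beta_1)T}$. Throughout, $a_t=\nabla\Psi(\theta_t)$.

### B.2 Proof of Lemma 1

Let $\delta^*$ be the exact maximizer at $\theta$. The function $\Phi(\cdot\,;x)-\phi(\cdot\,,\delta^*;x)$ is nonnegative and vanishes at $\theta$. Hence $\nabla\Phi(\theta;x)=\nabla_\theta\phi(\theta,\delta^*;x)$, and by A2 the oracle error is at most $L_\phi\|\delta-\delta^*\|$. Strong concavity and the optimality of $\delta^*$ give

$$
\mu\|\delta-\delta^*\|^2\le\langle\nabla_\delta\phi(\delta)-\nabla_\delta\phi(\delta^*),\delta^*-\delta\rangle\le\langle\nabla_\delta\phi(\delta),\delta^*-\delta\rangle .
$$

The right side is at most $\varepsilon\|\delta-\delta^*\|$ under (O1), and at most $\mu\varepsilon/L_\phi^2$ under (O2). Also $\|\delta-\delta^*\|\le\operatorname{diam}\mathcal S$. $\square$

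### B.3 Descent of LAMB

This subsection is deterministic. The inputs $\hat g_1,\dots,\hat g_T$ of (2)–(3) may be any vectors with $\|\hat g_t\|_\infty\le G$.

**Lemma 2.** *For all $t$ and $i$, $\ \langle m_{t,i},p_{t,i}\rangle\ge\gamma\|m_{t,i}\|^2$.*

**Proof.** All inequalities in this paragraph are coordinatewise. By (2), both $|m_t|$ and $\sqrt{v_t}$ are at most $G$. Moreover $r|m_t|\le\sqrt{v_t}$. This is trivial when $r=0$. When $\beta_1\le\beta_2$, Jensen's inequality and (8) give $m_t^2\le\sum_s\beta_2^{t-s}\hat g_s^2\le v_t/(1-\beta_2)$. Therefore

$$
m_tu_t\ge\frac{m_t^2}{G+\zeta},\qquad
|u_t|\le\frac{|m_t|}{r|m_t|+\zeta}\le\frac{G}{rG+\zeta}.
$$

Sum the first inequality over layer $i$, and divide by $\|u_{t,i}\|\le\sqrt{d_{\max}}\,G/(rG+\zeta)$. If $u_{t,i}=0$, then $m_{t,i}=0$ and the claim is trivial. $\square$

**Lemma 3.** *Assume (5). Suppose that each $a_t$ lies within distance $\rho$ of some $z_t$ with $\|z_t\|\le G$. Then*

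$$
\frac1T\sum_{t=1}^T\|a_t\|^2\le\rho^2+\frac R\gamma+\frac{3\kappa}\gamma\sum_{s=1}^T\pi_s\|\hat g_s-a_s\|_* .
\tag{9}
$$

**Proof.** Let $e_t=m_t-a_t$. Each layer moves by at most $\eta c_u$ per step. Integrating (5) along the step and applying Lemma 2, we get

$$
\begin{aligned}
\Psi(\theta_{t+1})-\Psi(\theta_t)
&\le-\eta\sum_i\tau_{t,i}\langle m_{t,i}-e_{t,i},p_{t,i}\rangle+\tfrac12\eta^2c_u^2\|L\|_1\\
&\le-\eta c_l\gamma\|m_t\|^2+\eta c_u\|e_t\|_*+\tfrac12\eta^2c_u^2\|L\|_1 .
\end{aligned}
$$

To pass from $m_t$ to $a_t$, use the identity

$$
\|a_t\|^2=\|a_t-z_t\|^2+\|m_t\|^2-\|m_t-z_t\|^2-2\langle z_t,e_t\rangle .
$$

It gives $\|a_t\|^2\le\rho^2+\|m_t\|^2+2G\|e_t\|_*$. Since $\gamma G\le1\le\kappa$, the two estimates combine to

$$
\gamma\big(\|a_t\|^2-\rho^2\big)\le\frac{\Psi(\theta_t)-\Psi(\theta_{t+1})}{\eta c_l}+\frac{\eta c_u\kappa\|L\|_1}2+3\kappa\|e_t\|_* .
\tag{10}
$$

Finally, $e_t=\sum_sw_{ts}(\beta_1)\big[(\hat g_s-a_s)+(a_s-a_t)\big]$. By (5), $\|a_s-a_t\|_*\le\eta c_u\|L\|_1(t-s)$. Hence (8) yields

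$$
\|e_t\|_*\le\sum_{s\le t}w_{ts}(\beta_1)\|\hat g_s-a_s\|_*+\frac{\beta_1}{1-\beta_1}\,\eta c_u\|L\|_1 .
$$

Insert this in (10) and average over $t$. $\square$

### B.4 Proofs of the theorems

Let $g_t=\frac1M\sum_kg_t^{(k)}$, and let $g_t^*$ be the same average computed with exact maximizers. Write $\mathbb E_t$ for expectation given everything before iteration $t$.

By A3, $\mathbb E_tg_t^*=a_t$, and by Lemma 1, $\|g_t-g_t^*\|\le\rho$. Thus $z_t=\mathbb E_tg_t$ satisfies $\|z_t\|\le G$ and $\|z_t-a_t\|\le\rho$. Also $\|\hat g_t\|_\infty\le\max_k\|g_t^{(k)}\|\le G$. So (9) holds on almost every run, and it remains to bound the expected size of

$$
\hat g_t-a_t=\underbrace{(g_t^*-a_t)}_{\text{sampling}}+\underbrace{(g_t-g_t^*)}_{\text{oracle}}+\underbrace{(\hat g_t-g_t)}_{\text{quantization}} .
\tag{11}
$$

**Proof of Theorem 2.** In coordinate $j$, one exact sample gradient $\lambda\nabla\ell+\nabla\Phi$ has standard deviation at most $(1+\lambda)\sigma_j$. By independence of the samples, (11) and Cauchy–Schwarz,

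$$
\mathbb E\big|[\hat g_t-a_t]_j\big|\le\frac{(1+\lambda)\sigma_j}{\sqrt{MB}}+\sqrt{\varepsilon_j}+\nu_j\le\sqrt{3+\lambda}\,[\chi]_j .
$$

Take expectations in (9), using $\|\cdot\|_*\le\|\cdot\|_1$, $\sum_s\pi_s=1$ and $\rho^2=\varepsilon$. $\square$

**Proof of Theorem 1.** Put $\bar\sigma=(1+\lambda)\sigma/\sqrt{MB}$ and $\alpha_t=(\mathbb E\|a_t\|^2)^{1/2}$. The first two terms of (11) have root mean square norm at most $\bar\sigma$ and $\rho$, respectively. The same bounds for a single worker give

$$(\mathbb E\|g_t^{(k)}\|^2)^{1/2}\le\alpha_t+\sqrt M\bar\sigma+\rho .$$

Given the local gradients, the $M$ quantization errors are independent and centered. By (4), the third term of (11) has root mean square norm at most $\sqrt{\omega/M}\,(\alpha_t+\sqrt M\bar\sigma+\rho)$. Hence

$$
\mathbb E\|\hat g_t-a_t\|\le(1+\sqrt\omega)(\bar\sigma+\rho)+\sqrt{\omega/M}\;\alpha_t .
\tag{12}
$$

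Let $K=3\kappa\sqrt h/(\gamma(1-\beta_1))$. Take expectations in (9), using (12), $\|\cdot\|_*\le\sqrt h\|\cdot\|$, the upper bound on $\pi_s$, and $\frac1T\sum_t\alpha_t\le\sqrt{X_T}$. This gives

$$
X_T\le\rho^2+\frac R\gamma+K(1+\sqrt\omega)(\bar\sigma+\rho)+K\sqrt{\omega X_T/M}.
$$

The last term is at most $X_T/2+K^2\omega/(2M)$. Since $X_T\le(G+\rho)^2$ is finite, we conclude that

$$
X_T\le\frac{2R}\gamma+2K(1+\sqrt\omega)(\bar\sigma+\rho)+\frac{K^2\omega}M+2\rho^2 .
\tag{13}
$$

Here $R=O(1/\sqrt T)$ and $\omega\le\sqrt d$. Under (O1), Lemma 1 shows that both $\rho$ and $\rho^2$ are $O(\varepsilon)$. $\square$

## C Examples for the Explicit Constants

These examples concern only the constants in (7) and are not used in the proofs. In both, we take $d=h=M=B=c_l=c_u=1$, a fixed $\beta_2$, an exact oracle and $\eta=T^{-1/2}$. The objective is $\Psi(\theta)=\cos\theta$. In dimension one, $Q$ is the identity and the update is $\theta_{t+1}=\theta_t-\eta\operatorname{sign}(m_t)$. All assumptions hold, with $\varepsilon=\varepsilon_1=\nu_1=0$.

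**Large momentum.** Take $\lambda=0$, $\phi=\cos\theta-\delta^2$ and $\theta_1=\eta/2$, so that $G=1$ and $\sigma=0$. Along the path $\theta_s=(s-\frac12)\eta$,

$$
\lim_{\beta_1\uparrow1}m_t=-\frac1t\sum_{s\le t}\sin\theta_s=-\frac{\sin^2(t\eta/2)}{t\sin(\eta/2)}<0 .
$$

The inequality is strict because $t\eta/2$ is a nonzero algebraic number, and so is not a multiple of $\pi$. For each $T$, the algorithm therefore follows this path for $T$ steps once $\beta_1$ is close enough to $1$. Then

$$X_T=\frac12-\frac{\sin(2T\eta)}{4T\sin\eta}\longrightarrow\frac12\qquad(T\to\infty).$$

The right side of (7) is $O(T^{-1/2})$ uniformly in $\beta_1$, so (7) fails.

**Large regularization weight.** Take $\phi=-\delta^2$ and $\ell(\theta;x)=(\cos\theta+2x\theta)/\lambda$, with $x$ uniform on $\{-1,1\}$. Then $G=3$ and $\sigma=\sigma_1=2/\lambda$. The gradient $\hat g_t=2x_t-\sin\theta_t$ satisfies $1\le x_t\hat g_t\le3$.

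For $\beta_1<1/4$ we have $3\beta_1/(1-\beta_1)<1$, so $m_t$ has the sign of $x_t$. The iterates are then a symmetric random walk. Starting from $\theta_1=\pi/4$, symmetry gives $\mathbb E\sin^2\theta_t=1/2$ for every $t$, and so $X_T=1/2$. The right side of (7) tends to zero as $T,\lambda\to\infty$, so (7) fails again.

The cause is that A3 bounds the variance of $\lambda\nabla\ell+\nabla\Phi$ by $(1+\lambda)^2\sigma^2$, whereas the published proof uses $(1+\lambda)\sigma^2$. The factor $\sqrt{3+\lambda}$ in (6) accounts for this. Neither example conflicts with Theorem 1, whose constant may depend on $\beta_1$ and $\lambda$.
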